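# Partitioning procedure for polynomial optimization with polylogarithmically many cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Benders-type decomposition of polynomial optimization problems in bounded variables, $n_2$ of which are assigned to the master problem. Kleniati, Parpas and Rustem proved $\varepsilon$-convergence of such a procedure, without a rate, when all subproblems are feasible and have locally bounded multipliers. We give a procedure that needs neither hypothesis. After solving $O(\log^{n_2+1}(1/\delta))$ master problems globally, it detects infeasibility or returns a point that is feasible and optimal to within $\delta$. For normalized data, the constant depends only on the dimensions, the degree and the number of constraints. Each cut is one polynomial inequality whose degree is bounded independently of $\delta$. The exponent $n_2+1$ is optimal among polynomial cuts of bounded degree that are valid for the subproblem alone, and finitely many such cuts cannot always close the gap exactly. By contrast, the multiplier cuts of the earlier procedure can require $\varepsilon^{-n_2/2}$ iterations.

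**Keywords** Polynomial optimization · Benders decomposition · Iteration complexity · Hermite matrix

## 1 Introduction

Decomposition methods treat a large optimization problem through a sequence of smaller ones. In the schemes of Benders [4] and Geoffrion [10], a master problem proposes values for some of the variables, and a subproblem in the other variables answers with a cut. The number of such exchanges is the usual measure of their efficiency.

We are concerned with the polynomial optimization problem (POP)

$$p^*=\min_{x,y}\ f(y)+p(x,y)\quad\text{s.t.}\quad g_i(x,y)\ge0,\ \ i=1,\dots,m,\qquad y\in Y,\tag{1}$$

where $x\in\mathbb R^{n_1}$ and $y\in\mathbb R^{n_2}$. The polynomial $f$, which may be zero, and the compact set $Y$ belong to the master problem. For fixed $y$, the subproblem has the value

$$v(y)=\min_x\{p(x,y)\mid g_i(x,y)\ge0,\ i=1,\dots,m\}.\tag{2}$$

This function may be nonconvex, discontinuous or infinite.

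Kleniati, Parpas and Rustem [13] extended the generalized Benders decomposition to POPs by deriving cuts from Positivstellensatz multipliers. Their Theorem 8 gives $\varepsilon$-convergence if (2) is feasible for every $y\in Y$ and its optimal multipliers exist and are locally uniformly bounded. It gives no rate, and the authors leave finite convergence open. Their cuts contain an infimum over $x$. In their implementation, $x$ is fixed at a minimizer of the subproblem, which gives a polynomial inequality but not always a valid one. For $p=xy$ on $[-1,1]^2$ and $y=1$, the result is $z\ge-y$, whereas $v(y)=-|y|$.

Other work provides valid explicit cuts. Ahmed et al. [1] use nonconvex cuts for Lipschitz value functions. Zhang and Sun [20] use generalized conjugacy cuts under an exact penalty assumption. For two stages they obtain $O(\varepsilon^{-n_2})$ iterations, and this order is sharp for their method on general data. Pirani [18] proves bounds that are also powers of $1/\varepsilon$ for cutting planes in difference-of-convex problems. For polynomial data, Lasserre [14] and Zhong et al. [21] approximate $v$ from below by polynomials of increasing degree, with asymptotic convergence.

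**Contribution** We keep the pattern of projection and relaxation in [13] and change the cuts. Our only hypothesis is that the variables are bounded and the data are scaled (Assumption 1). Theorem 6 shows that

$$\big(M^{11}\log(M/\delta)\big)^{n_2+1},\qquad M=(2d+1)^{n_1+m+1},$$

iterations suffice to detect infeasibility or to reach feasibility and optimality to within $\delta$. Here $d$ bounds the degrees of $p$ and the $g_i$, and every cut is a polynomial inequality of degree at most $4M^2$. If $Y$ is semialgebraic and $v$ is finite and continuous on $Y$, which covers the setting of [13, Theorem 8], then $O(\log^{n_2+1}(1/\varepsilon))$ iterations give an exactly feasible $\varepsilon$-optimal point (Corollary 1).

Three lower bounds complement this result. The first two concern polynomial cuts that are valid for the subproblem alone, whatever $f$ and $Y$ may be.

- If their degree is bounded, the exponent $n_2+1$ cannot be reduced, even for a bilinear problem (Theorem 7).
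- A polylogarithmic bound requires a degree exponential in $n_1$ (Proposition 1).
- The cuts of [13] can require $\varepsilon^{-n_2/2}$ iterations, so a change of cuts is necessary (Proposition 2).

The first and third results also rule out exact finite convergence in general, both for these polynomial cuts and for the cuts of [13].

Several ingredients are borrowed. Perturbing by high powers to fix a Gröbner basis is a standard device [3,11]. Minors of parametric Hermite matrices are used in [9,15] to classify real roots. Excluding a region around a failed trial point is the principle of [12], and our cut is the exterior of a Dikin ellipsoid [8] in the space of minors. Theorem 7 quantifies the classical obstruction to describing the complement of an orthant by simultaneous polynomial inequalities [2], using logarithmic coordinates as in [19]. Quantifier elimination [3] describes the epigraph of $v$ exactly, but by a Boolean formula. To our knowledge, what is new is that polylogarithmically many simultaneous inequalities of fixed degree suffice, that they can be generated one at a time from the subproblem, and that their number has the optimal order.

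Section 2 collects the results that we quote. Section 3 develops the procedure and bounds its iterations. Section 4 contains the lower bounds, and Sect. 5 concludes.

**Notation** For a polynomial $q$, the sum of the moduli of its coefficients is $\|q\|_1$. For an exponent vector $\alpha$, we write $|\alpha|=\sum_i\alpha_i$. The signature $\operatorname{sig}H$ of a real symmetric matrix is the number of its positive eigenvalues minus the number of its negative ones. Logarithms are natural, and $\nu=n_2+1$.

## 2 Real roots and sign patterns: relevant theory

Let $I\subseteq\mathbb R[u]$ be an ideal such that $\mathbb R[u]/I$ has a finite basis $(u^\alpha)_{\alpha\in\mathcal B}$. Write $\operatorname{Tr}(q)$ for the trace of multiplication by $q$ in this algebra. The *Hermite matrix* of $q$ is

$$H_q=\big(\operatorname{Tr}(q\,u^{\alpha+\beta})\big)_{\alpha,\beta\in\mathcal B}.$$

**Theorem 1** (Hermite's form [3, Sect. 4.6]) *The signature of $H_q$ equals $\sum_\xi\operatorname{sign}q(\xi)$, where $\xi$ runs over the distinct real zeros of $I$.*

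We also use Jacobi's rule. If the leading principal minors $\Delta_1,\dots,\Delta_n$ of a symmetric matrix are nonzero and $\Delta_0=1$, then its signature is $\sum_{j=1}^n\operatorname{sign}(\Delta_{j-1}\Delta_j)$.

**Theorem 2** (Sign patterns [16, Theorem 6.2.1]) *A list of $r\ge1$ polynomials of degree at most $D\ge1$ in $n\ge2$ variables takes at most $(50Dr)^n$ sign patterns in $\{-1,0,1\}^r$.*

The bound in [16] is $(50Dr/n)^n$ for $r\ge n$. The form above follows by repeating polynomials when $r<n$.

**Theorem 3** (Brudnyi–Ganzburg [6]) *Let $Q\subset\mathbb R^n$ be a convex body and let $Z\subseteq Q$ have positive volume. Every polynomial $\Psi$ of degree at most $D\ge1$ satisfies*
$$\sup_Q|\Psi|\le(4n\operatorname{vol}Q/\operatorname{vol}Z)^D\sup_Z|\Psi|.$$

All norms on polynomials of degree at most $D$ are equivalent. Hence, if the largest coefficient of $\Psi$ has modulus one, then

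$$\operatorname{vol}\{\xi\in Q\mid|\Psi(\xi)|\le\eta\}\le C(Q,D)\,\eta^{1/D}\qquad(\eta>0).\tag{3}$$

**Theorem 4** (Łojasiewicz inequality [5, Corollary 2.6.7]) *Let $r_1,r_2\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $r_1$ vanishes wherever $r_2$ does, then $r_1\le Cr_2^{\mu}$ for some $C,\mu>0$.*

## 3 Partitioning procedure with polynomial cuts

**Assumption 1** *We have $n_1,n_2\ge1$, and $Y$ is a compact subset of $[-1,1]^{n_2}$. The polynomials $(1-x_j^2)/2$, $j=1,\dots,n_1$, occur among the $g_i$. The polynomials $p,g_1,\dots,g_m$ have degree at most $d$, where $d\ge2$, and $\|p\|_1,\|g_i\|_1\le1$.*

Every POP with known bounds on its variables takes this form after scaling, with each equation written as two inequalities. Scaling changes the tolerances by constant factors. We do not assume that (1) is feasible.

### 3.1 Derivation of the master problem

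Put $w=(y,z)$, $W=[-1,1]^\nu$ and

$$E=\{(y,z)\in W\mid v(y)\le z\}.$$

On $[-1,1]^{n_2}$, the function $v$ takes values in $[-1,1]\cup\{+\infty\}$. Therefore $p^*$ is the minimum of $f(y)+z$ over the points of $E$ with $y\in Y$.

**Definition 1** A *polynomial cut* is an inequality $\Phi(y,z)\ge0$, where $\Phi$ is a polynomial that is nonnegative on $E$.

This notion includes polynomial feasibility and optimality cuts. As in [10,13], validity depends on the subproblem and not on the set $Y$. Given cuts $\Phi_1,\dots,\Phi_{k-1}$, the *relaxed master problem* is

$$\min_{y,z}\ f(y)+z\quad\text{s.t.}\quad y\in Y,\quad -1\le z\le1,\quad\Phi_l(y,z)\ge0,\ \ l=1,\dots,k-1.\tag{4}$$

Its feasible set is compact, and its value is a lower bound on $p^*$.

To construct cuts, fix $0<\delta\le1$ and set

$$N=n_1+m+1,\quad b=2d+1,\quad M=b^N,\quad\lambda=M/\delta,\quad R=3N/\delta^2,\quad K=3M^3.$$

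Since $N\ge3$ and $b\ge5$, we have

$$M\ge125,\qquad3Nb^2\le2M,\qquad dN^2\le M.\tag{5}$$

Introduce slack variables $s_0,\dots,s_m$, write $u=(x,s)\in\mathbb R^N$, and define for $\rho\ge0$

$$\begin{aligned}F(u;w)&=\big(z-p(x,y)-2s_0^2\big)^2+\sum_{i=1}^m\big(g_i(x,y)-s_i^2\big)^2,\\ G(u)&=\sum_{i=1}^N\Big(\frac{u_i^{b+1}}{b+1}-u_i\Big),\\ P(u;w,\rho)&=\rho F(u;w)+G(u)-2N.\end{aligned}$$

The polynomial $F$ has total degree at most $2d$, and $\|F\|_1\le16+4m\le8N$. Critical points of $P$ are always taken with respect to $u$.

**Lemma 1** *Let $w=(y,z)\in W$ and $\rho\ge R$.*

*(a) If $w\in E$, then $P$ has a real critical point at which $P\le0$.*

*(b) If $P(u;w,\rho)\le0$ at a real point $u=(x,s)$, then $p(x,y)\le z+\delta$ and $g_i(x,y)\ge-\delta$ for all $i$.*

*Proof* Since $b+1$ is even, $G$ is coercive and $G\ge-N$ on $\mathbb R^N$. Also, $G\le2N$ on $[-1,1]^N$.

(a) Choose a feasible $x$ with $p(x,y)\le z$. Then $z-p\in[0,2]$ and $g_i\in[0,1]$, so $F$ has a zero in $[-1,1]^N$. At this zero, $P\le0$. As $F\ge0$, the polynomial $P$ is coercive, and its global minimizer is the required critical point.

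(b) We have $\rho F\le2N-G\le3N$. Thus $F\le\delta^2$, and each expression that is squared in $F$ has modulus at most $\delta$. □

The critical points of $P$ are the zeros of the ideal $I$ generated by

$$\partial_iP=u_i^b-1+\rho\,\partial_iF,\qquad i=1,\dots,N.\tag{6}$$

The degree of $\partial_iF$ in $u$ is less than $b$. In any graded order, the leading monomials $u_i^b$ are pairwise coprime, so (6) is a Gröbner basis [7, Chap. 2]. Consequently, for *every* $(w,\rho)$, the algebra $\mathbb R[u]/I$ has the monomial basis indexed by $\mathcal B=\{0,\dots,b-1\}^N$. We consider its two $M\times M$ Hermite matrices $H_1(w,\rho)$ and $H_P(w,\rho)$. By Theorem 1,

$$\operatorname{sig}H_1=\operatorname{sig}H_P\iff P>0\ \text{at every real critical point of }P.\tag{7}$$

Let $\Pi$ be the symmetric permutation matrix of the map $\alpha\mapsto-\alpha\bmod b$ on $\mathcal B$. Fix an orthogonal matrix $U$ such that $U^{\mathrm T}\Pi U$ is diagonal, with entries $\pm1$. Denote the leading principal minors of $U^{\mathrm T}H_1U$ by $\Delta_1,\dots,\Delta_M$, and those of $U^{\mathrm T}H_PU$ by $\Delta_{M+1},\dots,\Delta_{2M}$.

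**Lemma 2** *Each $\Delta_j(w,\rho)$ is a polynomial of degree at most $M^2$ in $\rho$ and at most $2M^2$ in $w$. For $w\in W$ and $0\le\rho\le KR$,*

$$|\Delta_j(w,\rho)|\le\lambda^{7M^2}\qquad\text{and}\qquad|\Delta_j(w,0)|\ge1.$$

*Proof* Put $\theta=1+16dN\rho$. Normal forms modulo $I$ are obtained by repeatedly replacing $u_i^b$ with $1-\rho\,\partial_iF$. One replacement turns a monomial in $u$ into a combination of monomials of lower degree. The coefficients of this combination have degree at most one in $\rho$ and at most $2d$ in $w$. For $w\in W$, their moduli sum to at most $\theta$.

By induction on $|\beta|$, the coefficient of $u^\alpha$ in the normal form of $u^\beta$ is zero if $|\beta|<|\alpha|$. Otherwise, with $h=|\beta|-|\alpha|$, it has degree at most $h$ in $\rho$, degree at most $2dh$ in $w$, and modulus at most $\theta^h$. Take $\beta=\alpha+\gamma$ and sum over $\alpha\in\mathcal B$. It follows that $\operatorname{Tr}(u^\gamma)$ has degrees at most $|\gamma|$ in $\rho$ and $2d|\gamma|$ in $w$, and modulus at most $M\theta^{|\gamma|}$.

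The entries of $H_1$ and $H_P$ involve only exponents with

$$|\gamma|\le2N(b-1)+b+1\le3Nb-1.$$

The coefficients of $P$, as a polynomial in $u$, have degree at most one in $\rho$ and at most $2d$ in $w$. Their moduli sum to at most $8N\rho+4N\le4N\theta$. By (5), every entry therefore has degree at most $3Nb\le M$ in $\rho$, degree at most $6dNb\le2M$ in $w$, and modulus at most $M^2\theta^M$. The degree bounds for the minors follow.

For $\rho\le KR$, we have $\theta\le1+144dN^2M^3/\delta^2\le\lambda^6$. Both matrices then have spectral norm at most $M^3\lambda^{6M}\le\lambda^{7M}$. This norm is unchanged by $U$, so each minor has modulus at most $\lambda^{7M^2}$.

Now let $\rho=0$. The relations (6) become $u_i^b=1$. Hence $\operatorname{Tr}(u^\gamma)=M$ if $\gamma\equiv0\bmod b$, and $\operatorname{Tr}(u^\gamma)=0$ otherwise. Thus $H_1=M\Pi$, which gives $|\Delta_j(w,0)|\ge1$ for $j\le M$.

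Each $H_{u_i}$ is also $M$ times a permutation matrix, and $G\equiv-\frac b{b+1}\sum_iu_i$ modulo $I$. Therefore $H_G$ has spectral norm at most $NM$. Since $H_P=-2NM\Pi+H_G$, every leading block of $U^{\mathrm T}H_PU$ is a diagonal matrix with entries $\pm2NM$ plus a matrix of norm at most $NM$. Its singular values are at least $NM\ge1$. This proves the remaining inequalities. □

We call $\rho$ *admissible for* $w\in W$ if it maximizes $\big|\prod_{j=1}^{2M}\Delta_j(w,\rho)\big|$ over the set $\{R,2R,\dots,KR\}$. The next lemma shows that this choice keeps all the minors away from zero, however degenerate the subproblem is.

**Lemma 3** *If $\rho$ is admissible for $w\in W$, then*

$$\lambda^{-15M^3}\le|\Delta_j(w,\rho)|\le\lambda^{7M^2},\qquad j=1,\dots,2M.\tag{8}$$

*Proof* The polynomial $q(t)=\prod_j\Delta_j(w,t)$ has degree at most $2M^3<K$. Its $K$th finite difference therefore vanishes:

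$$\sum_{i=0}^K(-1)^i\binom Ki q(iR)=0.$$

Since $|q(0)|\ge1$, we obtain $|q(\rho)|\ge2^{-K}\ge\lambda^{-M^3}$. Dividing by the other $2M-1$ factors and using Lemma 2 gives the lower bound. The upper bound is in Lemma 2. □

**Theorem 5** (Polynomial Cuts) *Let $\rho$ be admissible for $\hat w\in W$, and suppose that $H_1(\hat w,\rho)$ and $H_P(\hat w,\rho)$ have the same signature. Then*

$$\Phi(w):=\sum_{j=1}^{2M}\left(\frac{\Delta_j(w,\rho)}{\Delta_j(\hat w,\rho)}-1\right)^2-1\ \ge\ 0\tag{9}$$

*is a polynomial cut of degree at most $4M^2$, and $\Phi(\hat w)=-1$.*

*Proof* The denominators are nonzero by Lemma 3, and the degree bound follows from Lemma 2. Let $w\in W$ satisfy $\Phi(w)<0$. Every ratio in (9) is then positive, so the minors have the same signs at $w$ as at $\hat w$. By Jacobi's rule, both signatures are the same at $w$ as at $\hat w$, and hence they are equal. By (7), $P(\cdot\,;w,\rho)$ is positive at all its real critical points. Lemma 1(a) gives $w\notin E$. □

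### 3.2 Algorithm

**Algorithm 1** Partitioning Procedure with Polynomial Cuts

**Step 1** Choose $\delta\in(0,1]$, and set $k=1$.

**Step 2** Solve the relaxed master problem (4) globally. If it is infeasible, stop and report that (1) is infeasible. Otherwise, let $w^k=(y^k,z^k)$ be a minimizer, and set $\mathrm{LB}=f(y^k)+z^k$.

**Step 3** Find a value $\rho_k$ that is admissible for $w^k$.

**Step 4** Compare the signatures of $H_1(w^k,\rho_k)$ and $H_P(w^k,\rho_k)$.

&emsp;**Step 4.1** If they differ, find a real critical point $(\hat x,\hat s)$ of $P(\cdot\,;w^k,\rho_k)$ at which $P\le0$. Stop and return $(\hat x,\hat y)$, where $\hat y=y^k$.

&emsp;**Step 4.2** If they agree, let $\Phi_k$ be the cut (9) with $\hat w=w^k$ and $\rho=\rho_k$. Increase $k$ by one and go to Step 2.

*Remark 1* We assume exact arithmetic. Steps 3 and 4 involve only the subproblem at $y=y^k$, and they treat feasible and infeasible subproblems alike. Admissibility and the signatures are determined by linear algebra on matrices of order $M$, which depends on neither $n_2$ nor $\delta$. The point in Step 4.1 exists by (7), and it is one of at most $M$ solutions of (6).

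*Remark 2* The cuts retain a link with sums of squares. At every point removed by (9), the matrix $H_1$ is nonsingular, so $I$ is radical [3, Sect. 4.6]. As $P$ is positive at the real zeros of $I$, it is a sum of squares modulo $I$ (see [17]). The cut thus removes a region throughout which such a certificate exists.

### 3.3 Theoretical convergence

**Theorem 6** (Polylogarithmic Convergence) *Under Assumption 1, for every $\delta\in(0,1]$, Algorithm 1 stops after at most*

$$\big(M^{11}\log(M/\delta)\big)^{n_2+1},\qquad M=(2d+1)^{n_1+m+1},\tag{10}$$

*iterations. All its cuts have degree at most $4M^2$. If it stops at Step 2, then (1) is infeasible. If it stops at Step 4.1, then $\hat y\in Y$ and*

$$g_i(\hat x,\hat y)\ge-\delta\ \ (i=1,\dots,m),\qquad f(\hat y)+p(\hat x,\hat y)\le\mathrm{LB}+\delta\le p^*+\delta.\tag{11}$$

*Proof* Theorem 5 gives the degree bound and shows that (4) is always a relaxation. This justifies stopping at Step 2 and gives $\mathrm{LB}\le p^*$. The rest of (11) follows from Lemma 1(b).

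It remains to count the cuts. Define the thresholds

$$a_l=\lambda^{-15M^3}(1+1/M)^l,\qquad l=0,\dots,L,\qquad L=\lceil32M^4\log\lambda\rceil.$$

Since $\log(1+1/M)\ge1/(2M)$, we have $a_L\ge\lambda^{M^3}>\lambda^{7M^2}$. By (8), every number $|\Delta_j(w^k,\rho_k)|$ lies in $[a_0,a_L)$.

Fix one of the $K$ possible values of $\rho$, and consider the following polynomials in $w$:

$$\Delta_j(w,\rho)\pm a_l,\qquad j=1,\dots,2M,\quad l=0,\dots,L.\tag{12}$$

Suppose that cuts are generated at iterations $k<k'$ with $\rho_k=\rho_{k'}=\rho$. We claim that (12) has different sign patterns at $w^k$ and $w^{k'}$.

If not, then for each $j$ the numbers $\Delta_j(w^k,\rho)$ and $\Delta_j(w^{k'},\rho)$ have the same sign, and their moduli lie in the same interval $[a_l,a_{l+1})$. Their ratio differs from one by less than $1/M$. Hence

$$\Phi_k(w^{k'})<2M\cdot M^{-2}-1<0.$$

This is impossible, because $w^{k'}$ satisfies all earlier cuts. The claim is proved.

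The list (12) contains $4M(L+1)\le132M^5\log\lambda$ polynomials of degree at most $2M^2$ in $\nu$ variables. By Theorem 2 and (5), it has at most

$$(13200M^7\log\lambda)^\nu\le(M^9\log\lambda)^\nu$$

sign patterns. Summing over the $K=3M^3$ values of $\rho$ and adding the final iteration, we obtain at most

$$3M^3(M^9\log\lambda)^\nu+1\le(M^{11}\log\lambda)^\nu$$

iterations, since $\nu\ge2$. □

*Remark 3* The count uses only the fact that each trial point lies in $W$ and satisfies the earlier cuts. It therefore applies separately to each block of a problem with objective $f(y)+v_1(y)+\dots+v_S(y)$, provided that every block satisfies Assumption 1 with the same parameters. Give each block its own variable $z$, apply Steps 3 and 4 to each block, and stop when no block produces a cut. The number of iterations is at most $S$ times (10). The constraint violation is at most $\delta$, and the objective exceeds the optimum by at most $S\delta$.

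We next pass from (11) to stronger notions of accuracy. The constants now depend on the instance.

**Corollary 1** *Suppose that Assumption 1 holds, $Y$ is semialgebraic and (1) is feasible. There are $C,\mu>0$, independent of $\delta$, with the following properties.*

*(a) The returned point is within distance $C\delta^\mu$ of a global minimizer of (1).*

*(b) If $v$ is finite and continuous on $Y$, then $f(\hat y)+v(\hat y)\le\mathrm{LB}+C\delta^\mu$.*

*Thus, with a suitable $\delta$, $O(\log^{n_2+1}(1/\varepsilon))$ iterations give a point within $\varepsilon$ of a global minimizer. In case (b), solving (2) at $\hat y$ then gives an exactly feasible $\varepsilon$-optimal point.*

*Proof* By (11) and the box constraints, $(\hat x,\hat y)$ lies in the compact semialgebraic set $[-2,2]^{n_1}\times Y$. We apply Theorem 4 on this set.

For (a), let $r_1$ be the distance to the set of global minimizers, and let
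$$r_2=\max\{0,\,f+p-p^*,\,-g_1,\dots,-g_m\}.$$
For (b), let
$$r_1=\max\{0,\,v(y)-p(x,y)\},\qquad r_2=\max\{0,-g_1,\dots,-g_m\}.$$
In both cases the functions are continuous and semialgebraic, $r_1$ vanishes wherever $r_2$ does, and $r_2(\hat x,\hat y)\le\delta$. Theorem 4 and (11) give (a) and (b), after enlarging $C$ and taking a common $\mu\le1$. Finally, choose $\delta=(\varepsilon/C)^{1/\mu}$ for small $\varepsilon$. □

In case (b), the constants need not be known. Run the algorithm with $\delta=2^{-2^j}$ for $j=0,1,\dots$, until $f(\hat y)+v(\hat y)\le\mathrm{LB}+\varepsilon$. Since $\log(1/\delta)$ doubles from one run to the next, the total number of iterations has the same order.

**Relation to bounded multipliers** The hypotheses of [13, Theorem 8] imply the continuity required in (b). There, $x$ ranges over a compact set $X$. For each $y\in Y$, optimal multipliers define a Lagrangian $\mathcal L_y$ with $v(y)=\inf_{x\in X}\mathcal L_y(x,y)$. Suppose that these multipliers are bounded on $X$, uniformly for $y$ near a given point of $Y$. For $y,y'\in Y$ near that point, weak duality gives

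$$v(y')\ge\inf_{x\in X}\mathcal L_y(x,y')\ge v(y)-C\|y-y'\|.$$

Exchanging $y$ and $y'$ shows that $v$ is locally Lipschitz on $Y$. Hence, when $X$ and $Y$ are given by polynomial constraints, Corollary 1(b) yields the accuracy guarantee of that theorem in polylogarithmically many iterations.

## 4 Worst-case examples

The main lower bound rests on the following fact: a polynomial that is nonnegative outside an orthant can be negative only on a set of bounded logarithmic volume. Exponentials and products of vectors are taken coordinatewise.

**Lemma 4** *Let $\nu\ge2$, $D\ge1$ and $a>0$. Suppose that a polynomial $\Phi$ of degree at most $D$ is nonnegative on $[-a,a]^\nu\setminus(0,\infty)^\nu$. Then the set*

$$\Omega=\{t\in(-\infty,\log a]^\nu\mid\Phi(e^t)<0\}$$

*has volume at most a constant that depends only on $\nu$ and $D$.*

*Proof* We may assume that $\Phi\ne0$. Write $\Phi(\zeta)=\sum_{\alpha\in A}c_\alpha\zeta^\alpha$ with all $c_\alpha\ne0$, and note that $|A|\le\kappa:=\binom{D+\nu}{\nu}$. Put

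$$\ell_\alpha(t)=\log|c_\alpha|+\alpha\cdot t,\qquad T(t)=\max_{\alpha\in A}\ell_\alpha(t),\qquad\Gamma(t)=\min_J\max_{\alpha\in J}\big(T(t)-\ell_\alpha(t)\big).$$

Here $J$ runs over the affinely independent subsets of $A$ with $\nu+1$ elements. If there is no such subset, put $\Gamma=\infty$.

We first show that, for every $t\in\Omega$,

$$\min_{\sigma\in\{\pm1\}^\nu}|\Phi(\sigma e^t)|\le2\kappa\,e^{T(t)-\Gamma(t)}.\tag{13}$$

By the definition of $\Gamma$, the exponents with $T(t)-\ell_\alpha(t)<\Gamma(t)$ do not affinely span $\mathbb R^\nu$. They therefore lie in a hyperplane $h\cdot\alpha=h_0$, where $h_0\in\mathbb Z$ and $h\in\mathbb Z^\nu$ has coprime entries. The sign vector $\tau=((-1)^{h_1},\dots,(-1)^{h_\nu})$ differs from $\mathbf 1=(1,\dots,1)$. Replacing $\zeta$ by $\tau\zeta$ multiplies each of these monomials by $(-1)^{h_0}$. Every other term has modulus at most $e^{T(t)-\Gamma(t)}$ at the points $\sigma e^t$. Hence, for every $\sigma$,

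$$\big|\Phi(\tau\sigma e^t)-(-1)^{h_0}\Phi(\sigma e^t)\big|\le2\kappa\,e^{T(t)-\Gamma(t)}.$$

If $h_0$ is even, take $\sigma=\mathbf 1$. Then $\Phi(e^t)<0\le\Phi(\tau e^t)$, and (13) follows. If $h_0$ is odd, take $\sigma\notin\{\mathbf 1,\tau\}$, which is possible because $\nu\ge2$. Both $\Phi(\sigma e^t)$ and $\Phi(\tau\sigma e^t)$ are then nonnegative, and their sum is at most the right-hand side. This again gives (13).

If $\Gamma=\infty$, then (13) shows that $\Omega$ has volume zero. Otherwise, $T$ and $\Gamma$ are Lipschitz in the maximum norm, with constants $D$ and $2D$. For $k\in\mathbb Z^\nu$, consider the polynomials

$$\Psi_\sigma(\xi)=e^{-T(k)}\,\Phi(\sigma e^k\xi).$$

The largest coefficient of each has modulus one. If $t\in\Omega\cap(k+[0,1]^\nu)$, then $\xi=e^{t-k}$ lies in $[1,3]^\nu$, and (13) gives $|\Psi_\sigma(\xi)|\le2\kappa e^{3D}e^{-\Gamma(k)}$ for some $\sigma$. The map $\xi\mapsto\log\xi$ does not increase volume on $[1,3]^\nu$. By (3),

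$$\operatorname{vol}\Omega\le C_1(\nu,D)\sum_{k\in\mathbb Z^\nu}e^{-\Gamma(k)/D}.\tag{14}$$

To bound this sum, fix $J=\{\alpha_0,\dots,\alpha_\nu\}$. Let $\Lambda$ be the nonsingular integer matrix with rows $\alpha_i-\alpha_0$, $i=1,\dots,\nu$. For a vector $c$ independent of $k$,

$$\max_{\alpha\in J}\big(T(k)-\ell_\alpha(k)\big)\ge\max_i|\ell_{\alpha_i}(k)-\ell_{\alpha_0}(k)|=\|\Lambda k+c\|_\infty.$$

The map $k\mapsto\Lambda k$ is an injection of $\mathbb Z^\nu$ into itself, so

$$\sum_{k\in\mathbb Z^\nu}e^{-\|\Lambda k+c\|_\infty/D}\le e^{1/D}\sum_{j\in\mathbb Z^\nu}e^{-\|j\|_\infty/D}<\infty.$$

There are at most $\kappa^{\nu+1}$ sets $J$. Thus the sum in (14) is bounded in terms of $\nu$ and $D$. □

*Example 1* Let $n_1=n_2=n$, $f=0$ and $Y=[0,1]^n$. The subproblem minimizes $p=\frac1n\sum_jx_jy_j$ over the simplex $x\ge0$, $\sum_jx_j\le1$, with the constraints written as in Assumption 1. Then

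$$v(y)=\tfrac1n\min\{0,y_1,\dots,y_n\},\qquad p^*=0.$$

**Theorem 7** (Optimality of the Exponent) *In Example 1, for every $D\ge1$ there is $c=c(n,D)>0$ with the following property. If $0<\varepsilon\le(2n)^{-4}$, then every family of polynomial cuts of degree at most $D$ that gives (4) a value of at least $p^*-\varepsilon$ has at least*

$$c\log^{n_2+1}(1/\varepsilon)$$

*members. No finite family of polynomial cuts, of any degrees, gives the value $p^*$.*

*Proof* Use the linear coordinates $\zeta_0=-z$ and $\zeta_j=y_j/n-z$, $j=1,\dots,n$. A point of $W$ lies outside $E$ exactly when all its coordinates $\zeta_0,\dots,\zeta_n$ are positive. For $a=1/(2n)$, the cube $[-a,a]^\nu$ in these coordinates is contained in $W$. Hence Lemma 4 applies to every cut.

The points with

$$\varepsilon<\zeta_0\le\sqrt\varepsilon,\qquad\sqrt\varepsilon\le\zeta_j\le a\quad(j=1,\dots,n)$$

satisfy $y\in Y$ and $z<-\varepsilon$. Each must therefore violate some cut. In the coordinates $t=\log\zeta$, they form a set of volume

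$$\tfrac12\log(1/\varepsilon)\,\big(\tfrac12\log(1/\varepsilon)-\log(2n)\big)^n\ge\big(\tfrac14\log(1/\varepsilon)\big)^{n+1}.$$

By Lemma 4, one cut removes a volume bounded in terms of $n$ and $D$. This proves the first assertion. The second follows by letting $\varepsilon\to0$, since a finite family has bounded degree. □

In this example, (11) gives $\hat x_j\ge-\delta$ and hence $\mathrm{LB}\ge-2\delta$. Algorithm 1 therefore takes $\Theta(\log^{n_2+1}(1/\delta))$ iterations on it as $\delta\to0$.

Some restriction such as Definition 1 is necessary for any lower bound, since otherwise $f(y)+z\ge p^*$ would be a cut. For problems with several blocks, however, it does not help to let the cuts depend on $Y$. Take $Y=[-1,1]^n$ in Example 1, and add a second block of zero cost that is feasible exactly when $y\ge0$. The same proof applies to the cuts of the first block.

The next example concerns the degree of the cuts.

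*Example 2* Let $n_2=1$, $q=d^{n_1}$, $Y=[0,1]$, $f=-y^q$ and $p=x_{n_1}$. The constraints are $x_1=y^d$ and $x_{j+1}=x_j^d$ for $j<n_1$, written as in Assumption 1. Then $v(y)=y^q$ and $p^*=0$.

**Proposition 1** *In Example 2, let $0<\varepsilon\le1/2$. At least $c(q)\,\varepsilon^{-1/q^2}$ polynomial cuts of degree less than $q$ are needed to give (4) a value of at least $-\varepsilon$, where $c(q)>0$.*

*Proof* Every point $(y,y^q-2\varepsilon)$ with $y\in[0,1]$ must violate a cut. Scale a nonzero cut $\Phi$ so that its largest coefficient has modulus one, and put $\psi(y)=\Phi(y,y^q)$. Since $\deg\Phi<q$, distinct monomials of $\Phi$ give distinct powers of $y$. Thus $\psi$ has the same nonzero coefficients as $\Phi$, and its degree is at most $q^2$.

Validity gives $\psi\ge0$ on $[0,1]$. Moreover, $\Phi$ is Lipschitz on $W$ with a constant depending only on $q$. Hence $\Phi(y,y^q-2\varepsilon)<0$ implies $|\psi(y)|\le C(q)\varepsilon$. By (3), the set of such $y$ has length at most $C'(q)\varepsilon^{1/q^2}$. These sets must cover $[0,1]$. □

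Here $m=3n_1$ and $M\le q^{15}$. On this family, the degree used by Algorithm 1 is therefore within a fixed power of the least degree that permits a polylogarithmic bound.

Finally, we turn to the cuts of [13], using the unscaled formulation of that paper.

*Example 3* Let $n_1=n_2=n$ and $X=Y=[-1,1]^n$. Minimize $p=\|x\|^2-\|y\|^2$ subject to $x=y$. Then $v=0$ on $Y$. An optimality cut of [13] has the form $z\ge\varphi(y)$, where

$$\varphi(y)=\min_{x\in X}\Big\{\|x\|^2-\|y\|^2-\sigma(x)-\sum_{j=1}^nt_j(x)(x_j-y_j)\Big\}.$$

The $t_j$ are polynomials. The polynomial $\sigma$ collects the sum-of-squares terms and is nonnegative on $X$.

**Proposition 2** *In Example 3, the relaxed master problem of [13] needs at least $\varepsilon^{-n_2/2}$ optimality cuts to reach a value of at least $-\varepsilon$, whatever multipliers are used. It never reaches the value $p^*=0$ with finitely many cuts.*

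*Proof* Every $y\in Y$ is feasible, so feasibility cuts remove nothing from $Y$. Taking $x=y$ shows that $\varphi\le0$ on $Y$. The function $\varphi(y)+\|y\|^2$ is a minimum of affine functions, and hence is concave. If $y,y'\in Y$ satisfy $\varphi(y),\varphi(y')\ge-\varepsilon$, then

$$0\ge\varphi\big(\tfrac12(y+y')\big)\ge-\varepsilon+\tfrac14\|y-y'\|^2.$$

The set $\{y\in Y\mid\varphi(y)\ge-\varepsilon\}$ thus has diameter at most $2\sqrt\varepsilon$ and volume at most $(2\sqrt\varepsilon)^n$. These sets must cover $Y$, which has volume $2^n$. Letting $\varepsilon\to0$ gives the last assertion. □

On the same problem, Corollary 1(b) gives an exactly feasible $\varepsilon$-optimal point in $O(\log^{n_2+1}(1/\varepsilon))$ iterations.

## 5 Conclusions and future plans

For POPs in bounded variables and of fixed size, a partitioning procedure can reach feasibility and optimality to within $\delta$ with $O(\log^{n_2+1}(1/\delta))$ polynomial cuts of fixed degree. No constraint qualification or bound on multipliers is needed. This order is optimal for bounded-degree polynomial cuts that are valid for the subproblem alone. Exact finite convergence fails in general, both for such cuts and for those of [13].

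The bound counts iterations rather than running time. The master problems are nonconvex, the constants are large, and we have made no numerical tests. Two questions remain. One is whether the degree of the cuts can be made polynomial in $m$ when $n_1$ and $d$ are fixed. The other is whether an exactly feasible point can be guaranteed at the same rate when $v$ is discontinuous or not everywhere finite.
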